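\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=4pt}

\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Unsolvability and relative power of the equality negation tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \emph{equality negation} task for $n$ processes with threshold $k$, where $1\le k<n$, each process outputs a bit, and the bits must be all equal exactly when the inputs take more than $k$ distinct values. With two processes and three input values, the task has no wait-free read/write solution, yet it is strictly weaker than consensus. We determine how far these two facts extend.
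The first extends to all $n\ge3$ and all $k$, provided more than $k$ input values are available. This settles the cases left open by Goubault, Lazi\'c, Ledent and Rajsbaum in DISC 2019.
The second depends on the parity of $n$ and on an explicit greatest common divisor $g(n,k)$. Suppose that there are at least $n+1$ input values and that tasks are used as black boxes. Then threshold $k$ implements threshold $k'$ if and only if $g(n,k)$ divides $g(n,k')$. It is equivalent to $(n-1)$-set agreement if $n$ is odd and $g(n,k)=1$, and is strictly weaker otherwise. The lower bounds allow any number of black boxes, called in any order.
In particular, $\Omega(n/\log n)$ of these tasks are pairwise incomparable, although their output models are bisimilar.
\end{abstract}

\section{Introduction}

\subsubsection{Background.}
Equality negation was introduced by Lo and Hadzilacos~\cite{LH00}. Two processes receive inputs in $\{0,1,2\}$, and they must output equal bits precisely when their inputs differ. Lo and Hadzilacos proved that the task has no wait-free read/write solution, and also that an object which solves it does not suffice for consensus. Their unsolvability proof is nevertheless a reduction from consensus. It uses more than a black box, since it needs to know what the supposed algorithm outputs in solo executions.

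Goubault, Lazi\'c, Ledent and Rajsbaum~\cite{DEL19} analyzed the task in dynamic epistemic logic. They found that its output model is bisimilar to its input model, so that no epistemic formula about the inputs witnesses its unsolvability, in contrast with consensus; see also~\cite{covering}.
In~\cite{DISC19} they defined a version for $n$ processes with two thresholds $k<\ell$. The processes must disagree when there are at most $k$ distinct inputs, and agree when there are at least $\ell$. They gave an algorithm for $\ell\ge k+2$. For $\ell=k+1$ they proved unsolvability when $k\le n/2$ or $n-k$ is odd, and left the other cases open. We know of no later progress on those cases.

\subsubsection{Motivation.}
The two-process task is interesting in~\cite{DEL19} because it is unsolvable, weaker than agreement, and invisible to epistemic logic. We ask how much of this survives with more processes.

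Write $\E_k$ for the $n$-process task with $\ell=k+1$. The counterpart of two-process consensus is $(n-1)$-set agreement, written $\SA$. To account for the use of solo outputs, we also consider the \emph{anchored} task $\A_k$, in which the common output must be $0$ whenever agreement is required. The counterpart of the reduction of Lo and Hadzilacos is then an implementation of $\SA$ from $\A_k$.

\subsubsection{Contributions.}
Our first result is that $\E_k$ is unsolvable whenever there are more than $k$ input values, except for two processes with two values (Theorem~\ref{thm:unsolvable}). This completes the solvability classification of~\cite{DISC19}.

Our main result (Theorem~\ref{thm:main}) determines all wait-free reductions among the tasks $\E_k$, $\A_k$ and $\SA$, for a given $n$ and at least $n+1$ input values. Put $d=n-k$ and
\begin{equation}\label{eq:g}
g_k=g(n,k)=\gcd\left(1-(-1)^d,\ \binom k1,\ \binom k2,\ \dots,\ \binom kd\right).
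\end{equation}
Set agreement implements all of these tasks. In the other directions:
\begin{itemize}
\item $\E_k$ implements $\E_{k'}$ if and only if $g_k$ divides $g_{k'}$;
\item $\E_k$ implements $\SA$ if and only if $n$ is odd and $g_k=1$;
\item $\A_k$ implements $\SA$ if and only if $g_k=1$.
\end{itemize}
So the separation from agreement holds for every even $n$, but fails already for $n=3$, $k=1$. The reduction of Lo and Hadzilacos extends exactly when $g_k=1$.

For example, with seven processes $(g_1,\dots,g_6)=(1,1,1,2,5,2)$. The first three tasks are equivalent to set agreement. The tasks $\E_4$ and $\E_6$ are weaker and equivalent to each other, and $\E_5$ is incomparable with them. In general there are $\Omega(n/\log n)$ pairwise incomparable thresholds, while the bisimulation of~\cite{DEL19} persists for all of them (Corollary~\ref{cor:antichain}).

The closest earlier separation that we know is due to Gafni, Rajsbaum and Herlihy~\cite{GRH06}, who used manifolds to show that renaming is weaker than set agreement in a round-by-round model. Our lower bounds assume no round structure. Herlihy and Rajsbaum~\cite{HR03} classified a different family, the loop agreement tasks, by an algebraic invariant.

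Several ingredients of the proofs are borrowed. Our invariant is a chain map, as in~\cite{HR00}, with coefficients in a suitable ring. It can also be read as a non-signalling box with signed weights, cf.~\cite{AB11}, and arithmetic obstructions to wiring probabilistic boxes appear in~\cite{Dupuis}. To prove that reductions preserve it, we extend the signed counting of executions of Attiya and Paz~\cite{AP16} to algorithms that call task objects. Our algorithms cancel oppositely oriented simplices, an idea used for renaming by Casta\~neda and Rajsbaum~\cite{CR12} and, through degree theory, by Attiya and Paz~\cite{AP26}. For renaming, a gcd of binomial coefficients decides solvability. Here the gcd orders tasks that are all unsolvable.

\subsubsection{Organization.}
Section~\ref{sec:prelim} fixes the model and develops the method for the lower bounds. Section~\ref{sec:en} studies equality negation: first the number $g_k$, then the impossibility results, and finally the matching algorithms and the classification.

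\section{Preliminaries}\label{sec:prelim}

\subsection{Tasks and reductions}

There are $n\ge2$ deterministic asynchronous processes, named by $[n]=\{1,\dots,n\}$. Any number of them may crash. They share read/write registers, and hence can take atomic snapshots~\cite{AW04}.
We write $x_S$ for a vector indexed by $S\subseteq[n]$. A \emph{full} vector, with $S=[n]$, is written $x$, and $x_{-i}$ is $x$ without its $i$-th entry. The constant vectors are $\zero$ and $\one$.

A \emph{task} $\T$ has finite sets of input and output values. It assigns to each input vector $x_S$ a nonempty set $\Delta(x_S)$ of output vectors indexed by $S$. Whenever $x_{S'}$ extends $x_S$, every member of $\Delta(x_S)$ must extend to a member of $\Delta(x_{S'})$.
A sequence of invocations and responses is \emph{legal} if, after each event, the responses so far extend to a member of $\Delta(x_S)$, where $x_S$ lists the invocations so far.

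A \emph{$\T$-object} is a black box that each process may call once. It answers every call, and may do so in any legal way. It need not be linearizable.
We say that $\T$ \emph{implements} $\T'$, and write $\T\to\T'$, if some wait-free algorithm using registers and any number of $\T$-objects behaves legally for $\T'$ whenever the objects behave legally. The algorithm may choose its calls adaptively, and different processes may call the objects in different orders. By substitution, $\to$ is transitive. A task is \emph{solvable} if registers alone suffice.

In the task $\SA$ the inputs range over $[n]$. Each output must be the input of a participating process, and at most $n-1$ distinct values may be output.

\subsection{Topological tools}\label{sec:topology}

We use standard facts about chromatic complexes and immediate snapshots~\cite{HKR,HS99}. Vertices are colored by $[n]$. A \emph{facet} is a simplex with $n$ vertices and a \emph{ridge} is one with $n-1$ vertices. We identify a complex with its geometric realization.

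Immediate snapshots can be implemented from registers. If processes start on vertices of a simplex $\sigma$ and run $N$ rounds of immediate snapshot, they end on vertices of a simplex of the iterated standard chromatic subdivision $\Ch^N\sigma$. The diameter of the simplices of $\Ch^N\sigma$ tends to $0$.

For a facet $\sigma$, the facets of $\Ch\sigma$ correspond to the ordered partitions $(C_1,\dots,C_q)$ of $[n]$. The vertices of such a facet that lie in the interior of $\sigma$ are those with colors in $C_q$. The facets $(\dots,\{i\},C,\dots)$ and $(\dots,\{i\}\cup C,\dots)$ share a ridge.

Orient every simplex by the order of its colors. A facet of $\Ch^N\sigma$ has \emph{sign} $+1$ if its orientation agrees with that of $\sigma$, and $-1$ otherwise. Facets of $\Ch^N\sigma$ that share a ridge have opposite signs, and a round with partition $(C_1,\dots,C_q)$ multiplies the sign by $\prod_j(-1)^{|C_j|-1}$. Summing over the ordered partitions of any finite set, and using induction on its size, gives
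\begin{equation}\label{eq:signs}
\sum_{(C_1,\dots,C_q)}\ \prod_j(-1)^{|C_j|-1}=1 .
\end{equation}
In particular, the signs of the facets of $\Ch^N\sigma$ add up to $1$.

We also need the following case of the extension theorem of obstruction theory; see~\cite[Chapter~7]{DK01}.

\begin{lemma}\label{lem:extension}
Let $m\ge1$, let $Q$ be a finite complex of dimension at most $m+1$, and let $Z$ be a subcomplex of its $m$-skeleton. Let $\varphi$ be a continuous map from the $m$-skeleton of $Q$ to the sphere $S^m$. Consider the cochain that assigns to each oriented $(m+1)$-simplex the degree of $\varphi$ on its boundary. If it is the coboundary of an integer cochain vanishing on $Z$, then $\varphi|_Z$ extends continuously to a map $Q\to S^m$.
\end{lemma}

\subsection{Outline of impossibility proofs}\label{sec:method}

We assign weights in a commutative ring $R$ to the behaviors of an object. Any task implemented from that object then inherits a solution to a linear system over $R$.

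\begin{definition}
A \emph{signed solution} of a task over $R$ is a family $\mu(x_S,y_S)\in R$ which equals $1$ for $S=\varnothing$, vanishes when $y_S\notin\Delta(x_S)$, and satisfies
\begin{equation}\label{eq:marginal}
\sum_{y_i}\mu(x_S,y_S)=\mu(x_{S\setminus\{i\}},y_{S\setminus\{i\}})\qquad\text{for all } i\in S .
\end{equation}
\end{definition}

A \emph{block history} of an object is a triple $(\pi,x_S,y_S)$, where $\pi=(C_1,\dots,C_q)$ is an ordered partition of $S$. It describes the sequence in which all of $C_1$ invoke, all of $C_1$ return, all of $C_2$ invoke, and so on. Write $S_j=C_1\cup\dots\cup C_j$. The history is legal exactly when $y_{S_j}\in\Delta(x_{S_j})$ for all $j$.

\begin{definition}
A \emph{weighting} of a task over $R$ is a function $\nu$ from block histories to $R$, equal to $1$ on the empty history, such that:
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item\label{W1} $\nu$ vanishes on illegal histories;
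\item\label{W2} if $\pi$ consists of $\pi'$ followed by the block $\{i\}$, then
\[\sum_{y_i}\nu(\pi,x_S,y_S)=\nu(\pi',x_{S\setminus\{i\}},y_{S\setminus\{i\}});\]
\item\label{W3} if $\pi'$ is obtained from $\pi$ by merging a block $\{i\}$ with the next block, then
\[\sum_{y_i}\nu(\pi,x_S,y_S)=\sum_{y_i}\nu(\pi',x_S,y_S).\]
\end{enumerate}
\end{definition}

A signed solution or a weighting is \emph{solo-deterministic} if, for every input vector with $|S|=1$, one output has weight $1$ and the others have weight $0$.

\begin{lemma}\label{lem:transfer}
If $\T$ has a weighting over $R$ and $\T\to\T'$, then $\T'$ has a signed solution over $R$, which is solo-deterministic if the weighting is. Every solvable task has a solo-deterministic signed solution over $\ZZ$.
\end{lemma}

\begin{proof}
We may assume that the algorithm proceeds in steps of the following form. A process writes its state to its own register, possibly invokes one object, takes a snapshot, and receives the response of that object. It then updates its state and may decide.

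A \emph{block execution} is given by the inputs, a sequence $B_1,B_2,\dots$ of nonempty sets of undecided processes, and the responses of the objects. The members of $B_t$ first all write and invoke, and then all take their snapshots and receive their responses. This induces a block history on every object. We call the execution legal if all these histories are legal, and we give it the weight
\[
\prod_t(-1)^{|B_t|-1}\cdot\prod_{\text{objects }o}\nu(\text{history of }o).
\]
By wait-freedom and K\"onig's lemma, there are finitely many legal block executions. Let $\mu(x_S,y_S)$ be the total weight of those in which exactly the processes of $S$ run, with inputs $x_S$, and decide $y_S$. It vanishes for $y_S$ not allowed by $\T'$, since the algorithm is correct.

To prove~\eqref{eq:marginal}, fix $x_S$, $i$ and $y_{S\setminus\{i\}}$. Let $\mathcal X$ be the set of legal block executions with inputs $x_S$ in which only members of $S$ run, the members of $S\setminus\{i\}$ decide $y_{S\setminus\{i\}}$, and the last block, if any, is not $\{i\}$. Every execution counted on the left of~\eqref{eq:marginal} consists, in a unique way, of a member of $\mathcal X$ followed by zero or more solo steps of $i$. By~\ref{W1} and~\ref{W2}, as long as $i$ is undecided, the weights of the legal extensions of an execution by one step of $i$ add up to the weight of that execution. So the left side of~\eqref{eq:marginal} is the total weight of $\mathcal X$. The members of $\mathcal X$ in which $i$ takes no step contribute the right side.

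It remains to cancel the other members. Group together those that differ only in the response, if any, received by $i$ in its last step. By~\ref{W1}, the weight of a group can be computed by summing over all values of this response, legal or not. Now look at the last block containing $i$. If it is $\{i\}$, merge it with the next block $B$. If it is $\{i\}\cup B$ with $B$ nonempty, split it into $\{i\},B$. Keep all other responses unchanged.

This operation is an involution. It changes neither the writes and invocations of $i$ nor the states of the other processes, and it reverses the sign $\prod_t(-1)^{|B_t|-1}$. The histories of the objects are unchanged, unless $i$ and some member of $B$ invoke the same object, whose history then changes as in~\ref{W3}. So the two paired sums are opposite. If one of them contains no legal execution, both are zero. This proves~\eqref{eq:marginal}.

If $\nu$ is solo-deterministic, then among the complete solo executions of a process with a given input, one has weight $1$ and the others have weight $0$. For an algorithm without objects, the same proof applies over $\ZZ$.
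\qed
\end{proof}

\section{Equality negation tasks for $n$ processes}\label{sec:en}

Fix $1\le k<n$ and put $d=n-k$. The input values form a finite set $V=\{0,1,\dots,|V|-1\}$. We assume $|V|>k$, as otherwise agreement is never required and the task is trivial. On a full input vector, $\E_k$ requires a constant output vector in $\{0,1\}^n$ if the input has more than $k$ distinct values, and a nonconstant one otherwise. The task $\A_k$ requires $\zero$ in the first case, and is the same in the second.

On partial input vectors we impose only what follows from these conditions. Let $r(x_S)$ be $|S|$ minus the number of distinct values in $x_S$. Call $x_S$ \emph{forced} if $r(x_S)<d$, that is, if it extends to a full vector with more than $k$ values. Subvectors of forced vectors are forced. For $\E_k$ we have
\[
\Delta(x_S)=
\begin{cases}
\{\zero,\one\}&\text{if $x_S$ is forced,}\\
\{0,1\}^S&\text{if $x_S$ is unforced and } S\ne[n],\\
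\{0,1\}^S\setminus\{\zero,\one\}&\text{if $x_S$ is unforced and } S=[n].
\end{cases}
\]
For $\A_k$ the first set is $\{\zero\}$. Clearly $\A_k\to\E_k$.

\subsection{Arithmetic analysis of the tasks}

Let $h(x_S)$ be $0$ if $x_S$ is forced and $1$ otherwise. Two alternating sums of $h$ control the problem. For a full vector $x$, put
\[
M(x)=\sum_{C\subseteq[n]}(-1)^{|C|}\,h(x_{[n]\setminus C}).
\]
Note that $M(x)=0$ when $x$ is forced. For $0\le j<n$ and $C\subseteq[n]$, define a full vector $a^{j,C}$ with values in $\{0,\dots,n\}$, and a number $D_j$, by
\[
a^{j,C}_i=
\begin{cases}
i&\text{if } i\notin C,\\
n&\text{if } i\in C,\ i\le j,\\
0&\text{if } i\in C,\ i>j,
\end{cases}
\qquad\qquad
D_j=\sum_{C\subseteq[n]}(-1)^{|C|}\,h(a^{j,C}).
\]

\begin{lemma}\label{lem:arith}
We have $\gcd(D_0,\dots,D_{n-1})=g_k$. Moreover, $g_k$ divides $M(x)$ for every full vector $x$.
\end{lemma}

\begin{proof}
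Work in $\ZZ[t]$ and put $u=1-t$. Let $\Lambda(p)$ be the sum of the coefficients of $p$ in degrees at least $d$. By telescoping, $\Lambda(up)=-[t^{d-1}]\,p$. For $s\ge0$, put
\[
b_s=\sum_{c=0}^s(-1)^c\binom sc\,t^{\max(c-1,0)}=\frac{u^s-u}{t}.
\]
Suppose that $C$ has $c$ elements in $\{1,\dots,j\}$ and $c'$ elements in $\{j+1,\dots,n-1\}$. Then $r(a^{j,C})$ is $c+\max(c'-1,0)$ if $n\notin C$, and $\max(c-1,0)+c'$ if $n\in C$. Hence
\[
\Gamma_j:=\sum_C(-1)^{|C|}t^{r(a^{j,C})}
=u^jb_{n-1-j}-u^{n-1-j}b_j=\frac{u^{n-j}-u^{j+1}}{t},
\]
and therefore
\[
D_j=\Lambda(\Gamma_j)=(-1)^d\left(\binom jd-\binom{n-1-j}{d}\right).
\]
Regard the last bracket as a polynomial in $s=j-k$. Since $\binom{n-1-j}{d}=(-1)^d\binom sd$, Vandermonde's identity shows that it equals
\[
\bigl(1-(-1)^d\bigr)\binom sd+\sum_{e=1}^d\binom ke\binom s{d-e}.
\]
By finite differences, the values of such a polynomial at $n\ge d+1$ consecutive integers generate the same ideal as its coefficients in the basis $\binom s0,\dots,\binom sd$. This proves the first claim.

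Now let $s_1,\dots,s_q\ge1$ be the multiplicities of the values occurring in $x$. Then $\sum_S(-1)^{|S|}t^{r(x_S)}=b_{s_1}\cdots b_{s_q}$, so
\[M(x)=(-1)^n\Lambda(b_{s_1}\cdots b_{s_q}).\]
For $s\ge1$ we have $b_s=-(u+\dots+u^{s-1})$. So the product, as a polynomial in $u$, has no constant term, and has equal coefficients in degrees $e$ and $n-e$ for every $e$. Any such polynomial is an integer combination of the polynomials $-\Gamma_j=u^{j+1}+\dots+u^{n-1-j}$ with $0\le j\le(n-2)/2$. Thus $M(x)$ is an integer combination of the $D_j$.
\qed
\end{proof}

\subsection{Unsolvability}

Let $\mu$ be a signed solution of $\E_k$. By~\eqref{eq:marginal} and inclusion--exclusion, every full vector $x$ satisfies
\begin{equation}\label{eq:incl}
\mu(x,\zero)-(-1)^n\mu(x,\one)=\sum_{S\subsetneq[n]}(-1)^{|S|}\mu(x_S,\one).
\end{equation}
Each term on the right ignores the input of at least one process. This is the source of all our impossibility results.

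\begin{lemma}\label{lem:necessary}
Let $\mu$ be a signed solution of $\E_k$ over $R$, with $(n,|V|)\ne(2,2)$. Then $\alpha=\mu(x_{\{i\}},0)$ does not depend on $i$ or $x_i$. If $|V|\ge n+1$, then
\[\bigl(\alpha-(-1)^n(1-\alpha)\bigr)\,g_k=0\quad\text{in } R.\]
\end{lemma}

\begin{proof}
If $i\ne j$ and $x_i\ne x_j$, then $x_{\{i,j\}}$ is forced, so
$\mu(x_{\{i\}},0)=\mu(x_{\{i,j\}},\zero)=\mu(x_{\{j\}},0)$.
These equalities connect all pairs $(i,x_i)$, because $n\ge3$ or $|V|\ge3$.

Put $\beta=\alpha-(-1)^n(1-\alpha)$. The left side of~\eqref{eq:incl} is $\beta(1-h(x))$. Substitute $x=a^{j,C}$, multiply by $(-1)^{|C|}$, and sum over $C$. The term indexed by $S$ contributes zero, since it is unchanged when an element outside $S$ is added to or removed from $C$. Hence $\beta D_j=0$ for all $j$, and Lemma~\ref{lem:arith} applies.
\qed
\end{proof}

Together with Lemma~\ref{lem:transfer}, this already gives unsolvability when $|V|\ge n+1$. A different sum handles every input set.

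\begin{theorem}\label{thm:unsolvable}
Let $1\le k<n$ and $|V|>k$. The task $\E_k$ is wait-free solvable from registers if and only if $n=|V|=2$.
\end{theorem}

\begin{proof}
If $n=|V|=2$, the outputs $x_1$ and $1-x_2$ solve the task. Otherwise, suppose that it is solvable. Lemma~\ref{lem:transfer} gives a solo-deterministic signed solution $\mu$ over $\ZZ$. After exchanging the two output values if necessary, we have $\alpha=1$ in Lemma~\ref{lem:necessary}. Then $\mu(x_S,\one)=0$ for every nonempty forced $x_S$.

For unforced $x$, the left side of~\eqref{eq:incl} is zero. Grouping the nonempty sets $S$ by the least element $i$ outside $S$, we obtain
\begin{equation}\label{eq:lines}
1=\sum_{i=1}^n w_i(x_{-i})\qquad\text{for every unforced } x,
\end{equation}
where the integer function $w_i$ vanishes on forced vectors.

Define $z(x)=(-1)^s(k-s)!$ if $x$ has exactly $s\le k-1$ nonzero entries, and these are distinct elements of $\{1,\dots,k\}$. Put $z(x)=0$ otherwise. Every $x$ with $z(x)\ne0$ is unforced.

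We claim that $\sum_{x_i}z(x)=0$ whenever $x_{-i}$ is unforced. We may assume that the nonzero entries of $x_{-i}$ are $s$ distinct elements of $\{1,\dots,k\}$, as otherwise every term vanishes. Being unforced, $x_{-i}$ has at most $k-1$ values, and it has a repeated value, which must be $0$. So $s\le k-2$, and the sum is
\[(-1)^s(k-s)!+(k-s)\,(-1)^{s+1}(k-s-1)!=0.\]
Multiplying~\eqref{eq:lines} by $z(x)$ and summing over $x$ now gives $\sum_xz(x)=0$. This is a contradiction, because
\[
\sum_xz(x)=k!\sum_{s=0}^{k-1}(-1)^s\binom ns=(-1)^{k-1}k!\binom{n-1}{k-1}\ne0 .
\]
\qed
\end{proof}

\subsection{Limits of black-box reductions}

From now on, $|V|\ge n+1$. We construct integer weights that fail to be a weighting only on the fully concurrent histories, where the error is $M(x)$. The error disappears modulo $g_k$. For even $n$, it can also be canceled against its mirror image.

\begin{lemma}\label{lem:weights}
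The task $\A_k$ has a solo-deterministic weighting over $\ZZ/g_k\ZZ$. If $n$ is even, $\E_k$ has a weighting over $\QQ$.
\end{lemma}

\begin{proof}
Fix $\pi=(C_1,\dots,C_q)$ and $x_S$. For $J\subseteq S$, put
\[
m(J)=
\begin{cases}
1&\text{if } J=\varnothing,\\
\sum_{C\subseteq J}(-1)^{|C|}h(x_{S_j\setminus C})&\text{if }\varnothing\ne J\subseteq C_j,\\
0&\text{if $J$ meets two blocks.}
\end{cases}
\]
If $Y$ is the set of positions where $y_S$ equals $1$, define
\[
\nu_0(\pi,x_S,y_S)=\sum_{Y\subseteq J\subseteq S}(-1)^{|J|-|Y|}m(J).
\]
Summing over $y_i$ removes exactly the terms with $i\in J$. For $i\notin J$, the number $m(J)$ does not change when a last block $\{i\}$ is deleted, or when a block $\{i\}$ is merged with the next one. Thus $\nu_0$ satisfies~\ref{W2} and~\ref{W3}.

We now examine the ways in which a history can be illegal for $\A_k$.
\begin{itemize}
\item If $x_{S_j}$ is forced, then $m(J)=0$ for every $J$ meeting $S_j$. So $\nu_0$ vanishes unless $y_{S_j}=\zero$.
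\item By M\"obius inversion within each block,
\[
\nu_0(\pi,x_S,\zero)=1+\sum_{j=1}^q\bigl(h(x_{S_{j-1}})-h(x_{S_j})\bigr)=1-h(x_S).
\]
This vanishes for unforced inputs.
\item For a full vector $x$, we have $\nu_0(\pi,x,\one)=m([n])$. This is $M(x)$ if $\pi$ has a single block, and $0$ otherwise.
\end{itemize}
By Lemma~\ref{lem:arith}, $\nu_0$ is therefore a weighting of $\A_k$ modulo $g_k$. It is solo-deterministic because one-entry vectors are forced.

Let $n$ be even, and put
\[\nu(\pi,x_S,y_S)=\tfrac12\nu_0(\pi,x_S,y_S)+\tfrac12\nu_0(\pi,x_S,\one-y_S).\]
The only histories illegal for $\E_k$ that can have nonzero weight are those with $\pi=([n])$, $x$ unforced, and $y\in\{\zero,\one\}$. Both have weight $M(x)/2$. Subtract $(-1)^{y_1+\dots+y_n}M(x)/2$ from the weight of every history with $\pi=([n])$. This correction sums to zero over each $y_i$, so it preserves~\ref{W2} and~\ref{W3}. It vanishes for forced $x$. Since $n$ is even, it cancels both illegal weights.
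\qed
\end{proof}

\begin{lemma}\label{lem:lower}
If $\A_k\to\E_{k'}$, then $g_k$ divides $g_{k'}$. If $n$ is even, then $\E_k\to\A_{k'}$ fails for all $k,k'$.
\end{lemma}

\begin{proof}
In the first case, Lemmas~\ref{lem:transfer} and~\ref{lem:weights} give a solo-deterministic signed solution of $\E_{k'}$ over $\ZZ/g_k\ZZ$. It has $\alpha\in\{0,1\}$, so Lemma~\ref{lem:necessary} gives $g_{k'}=0$ in this ring.

In the second case, a reduction would give a signed solution of $\A_{k'}$ over $\QQ$. This is a signed solution of $\E_{k'}$ with $\alpha=1$. Hence $g_{k'}=0$ in $\QQ$, whereas $g_{k'}$ is a positive divisor of $k'$.
\qed
\end{proof}

\subsection{Matching reductions}

In this subsection we write the outputs $0$ and $1$ as $+1$ and $-1$. Let $H$ be the space of vectors in $\RR^n$ with coordinate sum zero. To disagree, the processes will approximately agree on a nonzero vector of $H$, and each will output the sign of its own coordinate.

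A \emph{first phase} is a wait-free algorithm, possibly using objects, in which process $i$ returns a vertex of color $i$ of a finite chromatic complex $P$. It comes with subcomplexes $P(x_S)$, increasing with $x_S$. At every moment, the vertices returned so far must form a simplex of $P(x_S)$, where $x_S$ lists the inputs of the processes that have started.

\begin{lemma}\label{lem:rounding}
Given a first phase, let $F\colon P\to H$ be continuous, and let $\varepsilon$ be a continuous function to $\{\pm1\}$ on the union of the $P(x_S)$ with $x_S$ forced. Suppose that:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item\label{R1} $F$ has no zero on $P(x)$, for every unforced full vector $x$;
\item\label{R2} $\varepsilon F_j<0$ on $P(x_S)$, for every forced $x_S$ and every $j\notin S$.
\end{enumerate}
Then $\E_k$ can be solved with the first phase and registers. If $\varepsilon\equiv1$, so can $\A_k$.
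\end{lemma}

\begin{proof}
By compactness there is $\eta>0$ such that, at every point in~\ref{R1}, $F$ has a coordinate above $\eta$ and a coordinate below $-\eta$, and such that $\varepsilon F_j<-\eta$ in~\ref{R2}. Choose $N$ so that each coordinate of $F$ varies by less than $\eta$ on every simplex of $\Ch^NP$.

Process $i$ writes its input, runs the first phase, and then runs $N$ rounds of immediate snapshot. This gives it a vertex $p_i$ of $\Ch^NP$. Next it takes a snapshot $x_{U_i}$ of the written inputs. Only the members of $U_i$ have started by then, so $p_i\in P(x_{U_i})$. If $x_{U_i}$ is forced, the process outputs $\varepsilon(p_i)$. Otherwise it outputs the sign of $F_i(p_i)$, counting zero as positive.

At any moment, let $x_S$ list the written inputs. The points $p_i$ obtained so far lie in one simplex of $\Ch^NP(x_S)$. If $x_S$ is forced, then so is every $x_{U_i}$, and all outputs equal the value of $\varepsilon$ on that simplex.

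If $x_S$ is unforced, there is something to check only when all $n$ processes have decided. Suppose first that no $x_{U_i}$ is forced. Choose $i,j$ with $F_i(p_1)>\eta$ and $F_j(p_1)<-\eta$. Then $i$ outputs $+1$ and $j$ outputs $-1$. Otherwise, since snapshots are nested, there is a largest set $U_i$ with $x_{U_i}$ forced. Choose $j\notin U_i$. Then $x_{U_j}$ is unforced, because $j\in U_j$. As $\varepsilon(p_i)F_j(p_i)<-\eta$, process $j$ outputs $-\varepsilon(p_i)$, while process $i$ outputs $\varepsilon(p_i)$.
\qed
\end{proof}

Let $f_1,\dots,f_n$ be the orthogonal projections to $H$ of the standard basis vectors of $\RR^n$. On any chromatic complex, let $\Phi_0$ be the map, affine on simplices, that sends vertices of color $i$ to $f_i$. It vanishes only at the barycenters of facets. Its $j$-th coordinate is $-1/n$ on simplices without color $j$.

If the vertices also carry outputs $y_i=\pm1$, let $\Psi$ be the map, affine on simplices, that sends them to $y_if_i$. On a simplex with constant output $\varepsilon$, we have $\Psi=\varepsilon\Phi_0$. On a facet with nonconstant outputs, $\Psi$ has no zero. Indeed, for barycentric coordinates $\lambda_i$, the vector $(y_i\lambda_i)_i$ is nonzero and has both a nonnegative and a nonpositive entry, so it is not constant.

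\begin{lemma}\label{lem:sa}
We have $\SA\to\A_k$ for every $k$, and $\A_1\to\SA$.
\end{lemma}

\begin{proof}
As a first phase, the processes run set agreement on their names. Let $P(x_S)$ be generated by the possible vectors of results for the participants $S$. Send a vertex with result $j$ to $f_j$, and extend affinely to a map $F$. Its $j$-th coordinate is $-1/n$ on every simplex where $j$ is not a result. Every facet omits some result, and the results in $P(x_S)$ belong to $S$. So Lemma~\ref{lem:rounding} applies with $\varepsilon\equiv1$.

Conversely, each process writes its input and calls $\A_1$ with the value $0$. If it receives $+1$, it decides its own input. If it receives $-1$, then all processes have invoked the object, and it decides the input of its cyclic successor. When all processes decide, the responses are nonconstant. So some process receives $-1$ while its successor receives $+1$, and these two decide the same value.
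\qed
\end{proof}

For odd $n$, the antipodal map of $H$ can be rotated continuously to the identity. This removes the ambiguity in the common output of $\E_k$.

\begin{lemma}\label{lem:odd}
If $n$ is odd, then $\E_k\to\A_k$.
\end{lemma}

\begin{proof}
As a first phase, process $i$ calls $\E_k$ with its input and returns $(i,x_i,y_i)$. The complex $P(x_S)$ is generated by the simplices with $y_S\in\Delta(x_S)$. Since $H$ has even dimension, we may regard it as a complex vector space. For $p\in P$, let $s(p)$ be the total barycentric weight of the vertices with output $-1$, and put
\[F(p)=\exp\bigl(\pi\sqrt{-1}\,s(p)\bigr)\,\Psi(p).\]
Then $F$ has no zero on facets with nonconstant outputs. On a simplex with constant output, of either sign, $F=\Phi_0$. Lemma~\ref{lem:rounding} applies with $\varepsilon\equiv1$.
\qed
\end{proof}

The last reduction uses the vectors $a^{j,C}$ as inputs to the object, in small regions of the protocol complex. Each such region absorbs an error of $\pm D_j$.

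\begin{lemma}\label{lem:divide}
If $g_k$ divides $g_{k'}$, then $\E_k\to\E_{k'}$ and $\A_k\to\A_{k'}$.
\end{lemma}

\begin{proof}
For $n=2$ we have $k=k'$, so assume $n\ge3$. In this proof ``forced'' refers to the threshold $k'$, as do $h'$ and $M'$. The symbols $h$ and $D_j$ refer to $k$. Let $\I$ be the input complex, whose simplices are the nonempty vectors $x_S$.

\medskip\noindent
\textsc{The first phase.}
By Lemma~\ref{lem:arith}, each $M'(x)$ is a multiple of $g_{k'}$, hence of $g_k$, and hence a finite sum of terms $\pm D_j$. For large $N$, the complex $\Ch^N\I$ has small facets of both signs near any given point. So in the interior of every unforced input facet $x$ we can \emph{mark} pairwise disjoint facets $\kappa$ of $\Ch^N\I$, and give them indices $j(\kappa)$, such that
\begin{equation}\label{eq:marks}
-\sum_{\text{marked }\kappa\subseteq x}\sgn(\kappa)\,D_{j(\kappa)}=M'(x).
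\end{equation}
Let $K=\Ch^{N+1}\I$, and let $K(x_S)$ be the part that subdivides $x_S$. Process $i$ runs $N+1$ rounds of immediate snapshot to obtain a vertex of $K$. It then calls a single shared object of threshold $k$. Its argument is $a_i^{j(\kappa),[n]}$ if its vertex lies in the interior of a marked facet $\kappa$, and $i$ otherwise. It returns its vertex together with the response.

Let $P(x_S)$ be generated by the maximal simplices of $K(x_S)$, labeled with all output vectors that the object allows for their arguments. This defines a first phase, with a projection $P\to K$.

A facet of $K$ outside the marked facets has arguments $(1,\dots,n)$. For marked $\kappa$, the facet $(C_1,\dots,C_q)$ of $\Ch\kappa$ has arguments $a^{j(\kappa),C_q}$. Call a facet of $K$ \emph{uniform} if its arguments have more than $k$ values, and \emph{mixed} otherwise. The responses are constant on uniform facets and nonconstant on mixed ones. By~\eqref{eq:signs}, the signs of the mixed facets in $\kappa$ add up to
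\[
\sgn(\kappa)\sum_{C\ne\varnothing}(-1)^{|C|-1}h(a^{j(\kappa),C})=-\sgn(\kappa)\,D_{j(\kappa)}.
\]
By~\eqref{eq:marks}, the signs of the uniform facets in an unforced $x$ therefore add up to $1-M'(x)$.

\medskip\noindent
\textsc{Connectivity.}
Any two uniform facets in $x$ are joined by a chain of uniform facets in $x$ in which consecutive ones share a ridge. For facets outside the marked ones, observe that the interior of $x$ has dimension at least $2$. It stays connected when finitely many disjoint closed simplices are removed, and paths can be moved off the faces of codimension at least $2$.

Now take a uniform facet inside a marked $\kappa$, with last block $C$. If $|C|\ge2$, choose $i\in C\setminus\{n\}$ and split $C$ into $\{i\},C\setminus\{i\}$. In the resulting adjacent facet, process $i$ has argument $i$, which no other process has. The number of values has not decreased, so this facet is uniform too. We eventually reach a facet whose last block is a singleton. It has a ridge on the boundary of $\kappa$, and the facet across that ridge is outside all marked facets.

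\medskip\noindent
\textsc{Removing the zeros.}
Let $Q\subseteq K$ be generated by the uniform facets lying in unforced input facets. Let $Z\subseteq K$ be generated by the mixed facets and the complexes $K(x_S)$ with $x_S$ forced. Then $K=Q\cup Z$, and $Q\cap Z$ contains no facet. We claim that some continuous map $\Phi\colon K\to H$ equals $\Phi_0$ on $Z$ and has no zero on $Q$.

We apply Lemma~\ref{lem:extension} to the pair $(Q,Q\cap Z)$, with $H\setminus\{0\}\cong S^{n-2}\times\RR$ in place of the sphere. For a suitable orientation of $H$, the map $\Phi_0$ has degree $1$ on the boundary of every facet. The incidence number of a ridge in a facet depends only on the color missing from the ridge. So the coboundary of a ridge $\rho$ is, up to sign, the formal sum of the facets of $Q$ containing $\rho$. Let $G$ be the free abelian group on the facets of $Q$, modulo these sums for all ridges $\rho\notin Z$. We must show that the sum of all facets of $Q$ is zero in $G$.

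A ridge shared by two uniform facets $\sigma,\sigma'$ in the same unforced $x$ lies in no other facet, and is not in $Z$. So $\sigma+\sigma'=0$ in $G$. By connectivity, $\sgn(\sigma)\,\sigma$ has the same value $e_x\in G$ for all uniform $\sigma$ in $x$. The sum of all facets of $Q$ is therefore
\begin{equation}\label{eq:class}
\sum_{x\text{ unforced}}\bigl(1-M'(x)\bigr)\,e_x .
\end{equation}

Let $\tau$ be an unforced ridge of $\I$, missing color $i$. For each full $x\supseteq\tau$, consider the facet of $K(x)$ in which, in every round, the processes run one at a time in a fixed order with $i$ last. These facets have sign $+1$, and they are uniform because they touch the boundary of $x$. They share a ridge of $K(\tau)$, which lies in no other facet and is not in $Z$. Hence
\begin{equation}\label{eq:ridge}
\sum_{x\supseteq\tau}e_x=0 .
\end{equation}
Finally, for unforced $x$, the definition of $M'$ gives $1-M'(x)=\sum_i w_i(x_{-i})$, where
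\[
w_i(x_{-i})=\sum_{C\ne\varnothing,\ \min C=i}(-1)^{|C|-1}h'(x_{[n]\setminus C}).
\]
The function $w_i$ vanishes on forced vectors. So~\eqref{eq:class} is an integer combination of the sums~\eqref{eq:ridge}, and is zero. This proves the claim.

\medskip\noindent
\textsc{The decision.}
Define $F\colon P\to H$ as follows. On a facet lying over a mixed facet, $F=\Psi$. On a facet lying over a uniform facet, $F$ is $\varepsilon\Phi$ composed with the projection, where $\varepsilon$ is the common response.

These definitions agree on overlaps. Two facets of the second kind that meet have the same $\varepsilon$. The intersection of facets of different kinds has constant response $\varepsilon$ and lies over $Z$, so there $\Psi=\varepsilon\Phi_0=\varepsilon\Phi$.

By construction, $F$ has no zero on $P(x)$ for unforced $x$. If $x_S$ is forced, the arguments on each simplex of $K(x_S)$ are distinct. The responses thus have a common value $\varepsilon$, and $F=\varepsilon\Phi_0$. So Lemma~\ref{lem:rounding} applies with threshold $k'$. When the object is $\A_k$, we have $\varepsilon\equiv1$.
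\qed
\end{proof}

\subsection{The classification and bisimulation}

We can now collect the results. Recall that $g_k$ is defined by~\eqref{eq:g}.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $|V|\ge n+1$ and $1\le k,k'<n$. For wait-free black-box reductions between $n$-process tasks, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each of $\E_k\to\E_{k'}$, $\A_k\to\A_{k'}$ and $\A_k\to\E_{k'}$ holds if and only if $g_k$ divides $g_{k'}$.
\item $\E_k\to\A_{k'}$ if and only if $n$ is odd and $g_k$ divides $g_{k'}$.
\item $\SA\to\A_k\to\E_k$. Conversely, $\A_k\to\SA$ if and only if $g_k=1$, and $\E_k\to\SA$ if and only if $n$ is odd and $g_k=1$.
\end{enumerate}
Whenever one of these reductions exists, a single object suffices.
\end{theorem}

\begin{proof}
Each reduction in (a) or (b) implies $\A_k\to\E_{k'}$, so the conditions are necessary by Lemma~\ref{lem:lower}. They are sufficient by Lemmas~\ref{lem:odd} and~\ref{lem:divide}. By Lemma~\ref{lem:sa}, $\SA$ is equivalent to $\A_1$. Since $g_1=1$, part (c) follows from (a) and (b). Each of our reductions uses one object, and hence so do their compositions.
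\qed
\end{proof}

For $n=2$, part (c) gives the task form of the separation of Lo and Hadzilacos, together with their reduction.

We end by returning to the epistemic setting of~\cite{DEL19}. The worlds of the \emph{input model} are the full vectors $x$. The worlds of the \emph{output model} of $\E_k$ are the pairs $(x,y)$ with $y\in\Delta(x)$. A process cannot distinguish two worlds in which its own entries agree. Formulas are built from atomic propositions about the inputs, Boolean connectives, and the individual knowledge operators $K_i$.

\begin{corollary}\label{cor:antichain}
For $|V|\ge n+1$, there are $\Omega(n/\log n)$ tasks among $\E_1,\dots,\E_{n-1}$ none of which implements another. The output models of all the tasks $\E_k$ are bisimilar to the input model. In particular, worlds of these models with the same inputs satisfy the same formulas.
\end{corollary}

\begin{proof}
If $n$ is odd, take $k=p$ for each odd prime $p$ with $n/2<p<n$. If $n$ is even, take $k=2p$ for each odd prime $p$ with $n/3<p<n/2$. In both cases $d$ is even and $2\le d<p$. So $p$ divides $\binom k1,\dots,\binom kd$, and the first two of these have gcd $p$. Thus $g_k=p$. These tasks are pairwise incomparable by Theorem~\ref{thm:main}, and the prime number theorem gives their number.

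The bisimulation is the one used in~\cite{DEL19} for two processes: relate $(x,y)$ to $x$. The only condition that needs checking is that, whenever $x'_i=x_i$, some $y'\in\Delta(x')$ has $y'_i=y_i$. This holds because $\Delta(x')$ is nonempty and closed under complementing all bits.
\qed
\end{proof}

\section{Conclusion}

With at least $n+1$ input values, two properties of two-process equality negation hold for every $n$ and every threshold: the task is unsolvable, and its output model is bisimilar to its input model. The third property, being strictly weaker than agreement, holds exactly when $n$ is even or $g(n,k)>1$. The same number $g(n,k)$ determines every reduction between two thresholds, and the basic epistemic language detects none of these differences.

Two restrictions remain in Theorem~\ref{thm:main}. It assumes at least $n+1$ input values, whereas Theorem~\ref{thm:unsolvable} does not. Its lower bounds also concern objects constrained only by the task specification. We have not determined the reductions for smaller input sets, or for objects that are required to be linearizable.

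\end{document}
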